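# The Limits of Semi-Analytical Solutions for Generalized Moment Problems: a Sharp Count of Unknowns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, He, Jiang and Wang reduce a generalized moment problem to a nonlinear system in the supporting points. For the newsvendor objective with the mean and one power or exponential moment, they reduce it further to one scalar equation. We determine how far such a reduction can go with $n$ moments. We measure a formula by the number of unknowns it solves for at the same time, in one system or in nested root searches. Algebraic equations are solved for free.

Suppose that the mean and $n-1$ exponential or power moments are given, with rationally independent exponents. For $n\ge4$, the worst-case expected shortage needs $\lceil n/2\rceil$ unknowns on an open set of data, and this many suffice locally on a dense open set. For $n\ge6$, the corresponding number for the robust order quantity is $\lfloor n/2\rfloor+1$. The lower bounds hold even if the formula uses the Lambert W function, or any other function defined by a chain of first-order rational differential equations. If arbitrary analytic functions of $\ell$ variables are admitted instead, at most $\ell+1$ unknowns can be saved. The lower bounds extend to algebraically independent analytic moment functions that include the mean and satisfy a Chebyshev condition.

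## 1. Introduction

A generalized moment problem asks for the largest value of $\mathbb E[g(X)]$ over distributions with prescribed moments $\mathbb E[h_i(X)]=m_i$, $i=1,\dots,n$ (Smith 1995, Bertsimas and Popescu 2005). For $g(x)=(x-q)_+$ it is the inner problem of the distributionally robust newsvendor, which Scarf (1958) solved when the mean and variance are known.

Guo et al. (2022) handle general $h_i$ by combining primal feasibility, complementary slackness and a tangent condition. Eliminating the probabilities and the dual variables leaves a square system in the interior supporting points. For the mean together with $\mathbb E[X^t]$ or $\mathbb E[e^{tX}]$, they eliminate further and reach one scalar equation, which bisection solves. They call the result a semi-analytical solution.

Does the last step extend to more moments? For polynomial moments it does, by elimination theory. For nonstandard moments, one might hope that a good substitution or a suitable special function would do the same. We show that, for algebraically independent moment functions, almost none of the unknowns can be removed.

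### 1.1. Our Contributions

We define the number of unknowns of a formula, with no restriction on its length. The results below are for the mean and $n-1$ exponential or power moments with rationally independent exponents. Each lower bound holds on a nonempty open set of data, and each upper bound holds locally on a dense open set.

1. For $n\ge4$, the optimal value needs exactly $\lceil n/2\rceil$ unknowns (Theorem 2). In particular, one-parameter solutions already fail for four moments. Special functions of differential order below $\lfloor n/2\rfloor$ save nothing.

2. For $n\ge6$, the robust order quantity needs exactly $\lfloor n/2\rfloor+1$ unknowns (Theorem 3). This is the number of positive supporting points, so the reduction to supporting points is optimal here.

3. If *every* analytic function of $\ell$ variables counts as known, these numbers drop by at most $\ell+1$. Thus no collection of special functions of one variable saves more than two unknowns.

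The lower bounds come from one criterion (Theorem 1), and they also cover other moments, such as $\mathbb E[\log(X+i)]$. They concern exact formulas. They do not bound the running time of numerical methods.

### 1.2. Related Literature

Das et al. (2021) study the first and $t$-th moments and argue from the Abel–Ruffini theorem that a closed form is unlikely. Guo et al. (2022) obtain the one-parameter solutions described above. Kleer et al. (2024) reduce problems with the mean and one dispersion constraint to two-point distributions, and leave further constraints to future work. Our description of the optimal supports follows the classical theory of Chebyshev systems (Karlin and Studden 1966).

Many results show that a transcendental equation has no explicit solution (Ritt 1948, Rosenlicht 1969, Kanel-Belov et al. 2019). Others show that a function is not defined by any implicit elementary system (Risch 1976, Jaoui and Kirby 2025). In our terms, they prove that the number of unknowns is positive, or that it is infinite. Ostrowski (1920) gave a function that is not a superposition of algebraic functions and analytic functions of one variable. Our third result is of that kind, but it also permits root searches.

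We use differentials and Lie derivatives as Ax (1971) and Rosenlicht (1976) do. The defect that we track is a variant of the predimension used by Kirby (2010) and Jaoui and Kirby (2025). Examining a computation when it first reaches all of its targets is an idea from pebbling (Cook 1974). The automorphism argument in Lemma 2 is a standard device in model theory, and the lemma is related to the algebraic part of a foliation (Loray et al. 2018).

### 1.3. Outline and Notations

Section 2 defines the model and proves the criterion. Section 3 treats the optimal value, and Section 4 treats the order quantity. Supporting proofs are in the appendix.

Vectors are in boldface, $\mathbf e_j$ is a unit vector, and $\mathbf h=(h_1,\dots,h_n)$. Formulas are local: they represent complex analytic germs. All fields contain $\mathbb C$, and all derivations are $\mathbb C$-linear.

## 2. The Framework for Counting Unknowns

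### 2.1. Semi-Analytical Forms

A *library* is a set of analytic germs that count as known. We use two kinds.

- For $\ell\ge1$, the library $\mathcal A_\ell$ contains all analytic germs in at most $\ell$ variables.
- For $s\ge1$, the library $\mathcal P_s$ contains all members of *chains of order $s$*. Such a chain is a finite list of germs $f_1,f_2,\dots$ in any number of variables $\mathbf a$, divided into consecutive blocks of size at most $s$. Each partial derivative of $f_\alpha$ must be a rational function, regular at the point considered, of $\mathbf a$ and of the germs in the block of $f_\alpha$ and in earlier blocks.

Away from singular points, $\mathcal P_1$ contains $\exp$, $\log$, the Lambert W function and the error function. The library $\mathcal P_s$ contains every solution of a rational differential equation $f^{(s)}=R(a,f,\dots,f^{(s-1)})$.

**Definition 1.** Fix a library. For $r=0,1,\dots$, let $\mathcal S_r$ be the smallest class of analytic germs such that:

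i) it contains the library, all polynomials, and every simple root of a polynomial as a function of the coefficients;

ii) it is closed under composition;

iii) if $1\le r'\le r$ and $G_1,\dots,G_{r'}\in\mathcal S_{r-r'}$, it contains the components of every solution $\mathbf y(\mathbf a)\in\mathbb C^{r'}$ of $\mathbf G(\mathbf a,\mathbf y)=0$ at which $\partial\mathbf G/\partial\mathbf y$ is invertible.

A germ in $\mathcal S_r$ has a *form with $r$ unknowns*.

Systems solved one after another therefore cost the maximum of their sizes, while nested systems cost the sum. Nesting must be charged, because every nonsingular system can be solved by nested scalar equations (see, e.g., Jones et al. 2019). A form at one point is also a form at all nearby points. The semi-analytical solutions of Guo et al. have one unknown wherever their root is simple.

### 2.2. The Trace of a Formula

Let $\mathcal M$ be the field of meromorphic germs in the data $\mathbf w$ at a fixed point. Let $\Omega$ be its space of Kähler differentials. This is the $\mathcal M$-vector space generated by symbols $df$, subject only to $\mathbb C$-linearity and the product rule. Spans and dimensions are taken over $\mathcal M$.

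Write $\langle dS\rangle$ for the span of $\{df:f\in S\}$. Then $df\in\langle dS\rangle$ if and only if $f$ is algebraic over $\mathbb C(S)$. Every derivation $D$ of $\mathcal M$ acts on $\Omega$ by
$$\mathcal L_D(f\,dg)=Df\,dg+f\,d(Dg).$$
Both facts are standard (Rosenlicht 1976).

Let $\nabla$ be the linear map that sends $df$ to the ordinary gradient of $f$. Put
$$N=\ker\nabla,\qquad Z=\langle d\mathbf w\rangle,\qquad\text{so that}\qquad\Omega=Z\oplus N.$$
The space $N$ records transcendental identities. For example, it contains $d(e^f)-e^fdf$.

We need three more notions.

- A *vector field* is a derivation $\sum_\alpha c_\alpha\,\partial/\partial w_\alpha$ with $c_\alpha\in\mathcal M$. A subspace of $\Omega$ is *stable* if $\mathcal L_D$ preserves it for every vector field $D$.
- For $S\subseteq\mathcal M$, let $\nabla S$ be the span of the gradients of its elements, and call $\dim\nabla S$ the *rank* of $S$. Put $[S]=\{f:\nabla f\in\nabla S\}$. Fields of this kind are *functionally closed*. They are exactly the common kernels of sets of vector fields. Hence they are algebraically closed in $\mathcal M$, and their intersections are functionally closed.
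- A differential is *over* a field $F$ if it equals $\sum f_\alpha dg_\alpha$ with $f_\alpha,g_\alpha\in F$. A subspace is *defined over* $F$ if such differentials span it.

If $U$ is defined over $F$, then $\langle dF\rangle/U$ has a basis in which all differentials over $F$ have coordinates in $F$. So, for differentials $\omega_\alpha$ over $F$ and elements $u_\alpha\in\mathcal M$ that are linearly independent over $F$,
$$\sum_\alpha u_\alpha\omega_\alpha\in U\quad\Longrightarrow\quad\omega_\alpha\in U\ \text{ for all }\alpha.\tag{1}$$

The next three lemmas are proved in the appendix.

**Lemma 1 (Independence and descent).**

i) *If $F_1,\dots,F_c$ are functionally closed and the sum of the spaces $\nabla F_\alpha$ is direct, then the sum of the spaces $\langle dF_\alpha\rangle$ is direct.*

ii) *Let $F$ be the common kernel of a set of derivations. Every subspace of $\langle dF\rangle$ that they preserve is defined over $F$. In particular, if $W$ is stable and $F$ is functionally closed, then $W\cap\langle dF\rangle$ is defined over $F$.*

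**Lemma 2 (Shared differentials come from shared functions).** *Let $L_1,L_2$ be algebraically closed in $\mathcal M$. Suppose that $W$ is defined over $L_1$ and that $W\cap\langle dL_2\rangle$ is defined over $L_2$. Then $W\cap\langle dL_2\rangle\subseteq\langle d(L_1\cap L_2)\rangle$.*

A *state* is a pair $(L,W)$. Here $L$ is a field that contains $\mathbf w$ and is algebraically closed in $\mathcal M$, and $W\subseteq N$ is a stable subspace defined over $L$. Informally, $L$ holds the quantities computed so far, and $W$ holds the identities used so far. The *defect* of the state is
$$\delta(L,W)=\dim\big(\langle dL\rangle/(Z+W)\big).$$
By Lemmas 1 and 2, every state and every functionally closed field $F$ satisfy
$$W\cap\langle dF\rangle\subseteq\langle d(L\cap F)\rangle.\tag{2}$$

**Lemma 3 (Trace of a formula).** *Suppose that $v$ has a form with $r$ unknowns. Then there is an increasing sequence of states $(L_\tau,W_\tau)$, $0\le\tau\le\tau^*$, all of defect at most $r$, with $W_0=0$ and $dv\in Z+W_{\tau^*}$. Moreover:*

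i) *over $\mathcal P_s$, each step has $\dim(W_\tau/W_{\tau-1})\le s$;*

ii) *over $\mathcal A_\ell$, each step has $W_\tau=W_{\tau-1}$ or $W_\tau=W_{\tau-1}+(N\cap\langle d[\mathbf a]\rangle)$, where $\mathbf a$ consists of at most $\ell$ elements of $L_{\tau-1}$.*

### 2.3. The Lower Bound Criterion

Let $h_1,\dots,h_n$ be algebraically independent real analytic functions on $(0,\infty)$. Let $x_1,\dots,x_k,p_1,\dots,p_k$ be analytic germs in the data, positive at the base point. Assume that $(\mathbf x,\mathbf p)$ is part of a local coordinate system, or that $\sum_jp_j=1$ and this holds after dropping $p_k$. Put
$$K=[\mathbf x],\qquad K_j=[x_j],\qquad Y=\langle dK\rangle,\qquad Y_j=\langle dK_j\rangle,$$
and define the linear map $T:\mathcal M^k\otimes\mathcal M^n\to Y$ by
$$T(\mathbf u\otimes\boldsymbol\lambda)=\sum_{j=1}^k\sum_{i=1}^nu_j\lambda_i\,dh_i(x_j).$$
It is injective, by algebraic independence and Lemma 1(i). For $E\subseteq\{1,\dots,k\}$, let $\Lambda_E$ be the space of those $\boldsymbol\lambda\in\mathcal M^n$ for which $\boldsymbol\lambda\cdot\mathbf h(x_j)$ is the same for all $j\in E$.

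**Theorem 1.** *Let $v$ be an analytic germ, and suppose that the following hold for some $E$ and some $\epsilon\in\{0,1\}$.*

- **(DataCond)** *The space $Z\cap(Y+N)$ has a subspace of codimension at most $\epsilon$ that is contained in $T(\mathbf p\otimes\Lambda_E)$.*
- **(OutCond)** *Every stable $W\subseteq N$ with $dv\in Z+W$ satisfies $W\cap Y_j\ne0$ for all $j$.*

*If $v$ has a form with $r$ unknowns, then*

i) *$r\ge k-\epsilon$ when the library is $\mathcal P_s$ with $s\le|E|-2$;*

ii) *$r\ge k-\epsilon-\ell-1$ when the library is $\mathcal A_\ell$.*

*Proof.* We begin with two observations.

First, let $(L,W)$ be a state. Let $C\subseteq\langle dL\rangle$ have dimension $k$ and satisfy $\nabla C=\nabla K$. Put $B=(W+C)\cap Y$. Then
$$\delta(L,W)\ge k-\epsilon-c,\qquad c=\dim\{\boldsymbol\lambda\in\Lambda_E:T(\mathbf p\otimes\boldsymbol\lambda)\in B\}.\tag{3}$$
Indeed, $C\cap N=0$ and $C\subseteq Y+N$. So projection onto $Z$ embeds $C\cap(Z+W)$ in $Z\cap(Y+N)\cap(W+C)$. By (DataCond), the latter space has dimension at most $\epsilon+c$.

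Second, consider a matrix whose columns are homogeneous polynomials in $\mathbf u$ with coefficients in $K$. If it has full column rank at some $\mathbf u=\mathbf e_j$, then it has full column rank at $\mathbf u=\mathbf p$. This is because its maximal minors are homogeneous and the ratios $p_1/p_k,\dots,p_{k-1}/p_k$ are algebraically independent over $K$. We call this *specialization*.

Now take the states of Lemma 3.

*Part i).* By (OutCond), there is a first $\tau$ at which $W_\tau\cap Y_j\ne0$ for all $j$. Write $(L,W)=(L_\tau,W_\tau)$. Some $j_0$ has $W_{\tau-1}\cap Y_{j_0}=0$, so $\dim(W\cap Y_{j_0})\le s$.

By (2), each $L\cap K_j$ contains a nonconstant function $f_j$. Take $C=\langle df_1,\dots,df_k\rangle$. Then $B=(W\cap Y)\oplus C$ is defined over $K$. Comparing gradients gives
$$B\cap Y_{j_0}=(W\cap Y_{j_0})\oplus\langle df_{j_0}\rangle,$$
and this space is defined over $K_{j_0}$. Hence the space
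$$S=\{\boldsymbol\lambda\in\mathcal M^n:T(\mathbf e_{j_0}\otimes\boldsymbol\lambda)\in B\}$$
has a basis $\boldsymbol\lambda^1,\dots,\boldsymbol\lambda^\sigma$ that depends only on $x_{j_0}$, where $\sigma\le s+1\le|E|-1$.

We claim that $S\cap\Lambda_E=0$. Choose $j_1\in E$, with $j_1=j_0$ if $j_0\in E$. Fix generic values of $x_{j_0}$ and $x_{j_1}$. The $\sigma$ functions
$$y\mapsto\boldsymbol\lambda^\alpha\cdot\big(\mathbf h(y)-\mathbf h(x_{j_1})\big)$$
are linearly independent on every interval, because $1,h_1,\dots,h_n$ are. The points $x_j$ with $j\in E\setminus\{j_1\}$ still vary freely, and there are at least $\sigma$ of them. So the matrix of values at these points has generic rank $\sigma$. This proves the claim.

Thus $\boldsymbol\lambda\mapsto T(\mathbf u\otimes\boldsymbol\lambda)\bmod B$ is injective on $\Lambda_E$ for $\mathbf u=\mathbf e_{j_0}$. The space $\Lambda_E$ has a basis in $K^n$, so specialization gives injectivity for $\mathbf u=\mathbf p$. Hence $c=0$ in (3), and $r\ge k-\epsilon$.

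*Part ii).* Let $\rho_\tau$ be the least rank of a functionally closed field $F\subseteq K$ with $W_\tau\cap Y\subseteq\langle dF\rangle$. Clearly $\rho_0=0$. At time $\tau^*$, (OutCond) and Lemma 1(i) force $x_j\in F$ for every $j$, so $\rho_{\tau^*}=k$.

Let $\tau$ be the first time with $\rho_\tau=k$. We examine the preceding state $(L,W)=(L_{\tau-1},W_{\tau-1})$. We have $W_\tau=W+(N\cap\langle d[\mathbf a]\rangle)$, with the entries of $\mathbf a$ in $L$. Let $F$ attain $\rho=\rho_{\tau-1}<k$. By (2) and minimality, $L\cap F$ has rank $\rho$.

Put $K'=[\mathbf x,\mathbf a]$ and $F'=[L\cap K']$. We claim that $F'=K'$. Since $[\mathbf a]\subseteq F'\subseteq K'$, (2) gives
$$W_\tau\cap Y\subseteq(W\cap\langle dK'\rangle)+\langle d[\mathbf a]\rangle\subseteq\langle dF'\rangle.$$
By Lemma 1(ii), $W_\tau\cap\langle dF'\rangle$ is defined over $F'$. Its intersection with $Y$ is $W_\tau\cap Y$, which is defined over $K$. Lemma 2 now gives $W_\tau\cap Y\subseteq\langle d(F'\cap K)\rangle$. Since $\rho_\tau=k$, we get $K\subseteq F'$, and the claim follows.

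We can therefore choose $f_1,\dots,f_\rho\in L\cap F$ and $f_{\rho+1},\dots,f_{k'}\in L\cap K'$ whose gradients form a basis of $\nabla K'$. Let $C'$ be the span of their differentials, and take $C=C'\cap(Y+N)$ in (3). Then $B=(W+C')\cap Y$, so every vector field that kills $K'$ preserves $B$. Put
$$B_0=(W\cap Y)\oplus\langle df_1,\dots,df_\rho\rangle.$$
This space is defined over $K$ and lies in $B\cap\langle dF\rangle$. Since $B\cap N=W\cap Y$ and $\nabla B\subseteq\nabla K$,
$$\dim(B/B_0)\le k-\rho.\tag{4}$$

Choose a set $I$ of $k-\rho$ indices such that the gradients $\nabla x_j$, $j\in I$, span a complement of $\nabla F$ in $\nabla K$. By Lemma 1(i), the map $T\bmod B_0$ is injective on $\operatorname{span}\{\mathbf e_j:j\in I\}\otimes\mathcal M^n$. Fix $j_0\in I$. By specialization, this map is also injective on $\Pi\otimes\mathcal M^n$, where $\Pi$ has the basis consisting of $\mathbf p$ and the vectors $\mathbf e_j$ with $j\in I\setminus\{j_0\}$.

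For $j\in I\setminus\{j_0\}$, choose a vector field $D_j$ with $D_j\mathbf x=0$ and $D_j\mathbf p=\mathbf e_j-\mathbf p$. This is possible also when $\sum_jp_j=1$. The span of these fields contains
$$b=\max\{0,\,k-\rho-1-\ell\}$$
independent fields $D^1,\dots,D^b$ that kill $\mathbf a$, and hence kill $K'$. The vectors $\mathbf p,D^1\mathbf p,\dots,D^b\mathbf p$ are independent elements of $\Pi$.

Let $\boldsymbol\lambda^1,\dots,\boldsymbol\lambda^c$ be a basis of the space in (3). Then $B$ contains the differentials
$$T(\mathbf p\otimes\boldsymbol\lambda^\alpha)\qquad\text{and}\qquad\mathcal L_{D^\beta}T(\mathbf p\otimes\boldsymbol\lambda^\alpha)=T\big(D^\beta\mathbf p\otimes\boldsymbol\lambda^\alpha+\mathbf p\otimes D^\beta\boldsymbol\lambda^\alpha\big).$$
The $c(1+b)$ tensors shown lie in $\Pi\otimes\mathcal M^n$. They are independent, as one sees by first reducing modulo $\mathbf p\otimes\mathcal M^n$. So (4) gives
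$$c(1+b)\le k-\rho\le\ell+1+b\le(\ell+1)(1+b).$$
Thus $c\le\ell+1$, and (3) completes the proof. $\square$

We apply Theorem 1 in three steps: identify the optimal support on an open set of data, verify the two conditions, and construct a matching form.

## 3. The $n$-moment problem in the newsvendor model

### 3.1. Problem formulation and main results

Consider
$$V(\mathbf m,q)=\sup\big\{\mathbb E[(X-q)_+]:\ X\ge0,\ \ \mathbb E[h_i(X)]=m_i,\ i=1,\dots,n\big\}.$$
The data are *admissible* if $q>0$ and $\mathbf m$ is interior to the set of attainable moment vectors.

**Assumption 1.** We have $h_1(x)=x$, and each $h_i$ is continuous on $[0,\infty)$ and real analytic on $(0,\infty)$. For $2\le i\le n$, every nontrivial combination of $h_2'',\dots,h_i''$ has at most $i-2$ zeros in $(0,\infty)$, counted with multiplicity.

**Assumption 2.** The functions $h_1,\dots,h_n$ are algebraically independent.

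The two main examples extend those of Guo et al., who take $n=2$.

- The *exponential family* has $h_i(x)=e^{t_ix}$ for $i\ge2$, with $0<t_2<\dots<t_n$.
- The *power family* has $h_i(x)=x^{t_i}$, with $1=t_1<t_2<\dots<t_n$.

Both satisfy Assumption 1, because a real exponential sum with $c$ terms has at most $c-1$ real zeros. They satisfy Assumption 2 when the listed exponents are linearly independent over $\mathbb Q$.

An example without irrational parameters is $h_i(x)=\log(x+i)$ for $i\ge2$. Assumption 2 holds because the branch points are distinct. For Assumption 1, note that $\sum_ic_i(x+i)^{-2}$ is the Laplace transform of $u\sum_ic_ie^{-iu}$. The number of its zeros is at most the number of sign changes of that function (Pólya and Szegő 1976, Part V).

**Theorem 2.** *Let $n\ge4$.*

i) *Under Assumptions 1 and 2, there is a nonempty open set of admissible data at each point of which $V$ needs at least $\lceil n/2\rceil$ unknowns over $\mathcal P_s$ for $s\le\lfloor n/2\rfloor-1$, and at least $\lceil n/2\rceil-\ell-1$ unknowns over $\mathcal A_\ell$.*

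ii) *For the exponential and power families with any exponents, $V$ has a form with $\lceil n/2\rceil$ unknowns at each point of a dense open set of admissible data. The form uses only arithmetic, $\exp$, $\log$ and one square system.*

iii) *For these two families under Assumption 2 and with $n\ge6$, at every admissible point $V$ needs at least $\lceil n/2\rceil-1$ unknowns over $\mathcal P_s$ for $s\le\lfloor n/2\rfloor-2$, and at least $\lceil n/2\rceil-\ell-2$ unknowns over $\mathcal A_\ell$.*

Assumption 2 cannot be dropped: for rational powers, $V$ is generically algebraic and needs no unknown in our model. However, the formulas of Guo et al. keep the exponent as a symbol. Any such formula can be specialized to rationally independent exponents, and is then subject to the lower bounds.

### 3.2. Proof of Theorem 2

#### 3.2.1. Identify the structure of the optimal support.

Let $\mathcal H_i$ be the real span of $1,h_1,\dots,h_i$. Count positive zeros with multiplicity, and count a zero at the origin once. Assumption 1 and Rolle's theorem give the following for $P\in\mathcal H_i$:
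$$P\not\equiv0\text{ has at most }i\text{ zeros in }[0,\infty),\qquad P'\not\equiv0\text{ has at most }i-1\text{ zeros in }(0,\infty).\tag{5}$$

Consider a distribution with positive supporting points $x_1<\dots<x_k$, possibly the point $x_0=0$, and probabilities $p_j>0$. Its *index* is $2k+1$ if it charges the origin, and $2k$ otherwise. Adapting the terms of Karlin and Studden, we call it

- *principal* if its index is $n+1$, so that $k=\lceil n/2\rceil$;
- *canonical* if its index is $n+2$, so that $k=\lfloor n/2\rfloor+1$.

Let $g(x)=(x-q)_+$, where $q$ lies strictly between two consecutive supporting points $x_J$ and $x_{J+1}$. The slackness and tangent conditions of Guo et al. ask for $P=z_0+\sum_iz_ih_i$ with
$$P(x_j)=g(x_j)\ \text{ at all supporting points},\qquad P'(x_j)=g'(x_j)\ \text{ for }1\le j\le k.\tag{6}$$
If also $P\ge g$ on $[0,\infty)$, then the distribution is optimal for its own moments.

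In the principal case, (5) shows that (6) has a unique solution. In the canonical case, the $n+2$ functionals in (6) satisfy one linear relation on $\mathcal H_n$:
$$\sum_j\alpha_jP(x_j)+\sum_{j\ge1}\beta_jP'(x_j)=0.$$
By (5), deleting any derivative condition leaves an independent set. So every $\beta_j$ is nonzero, and we normalize $\beta_k=1$.

Moreover, $\sum_{j>J}\alpha_j\ne0$. Otherwise some $P\in\mathcal H_n$ would equal $0$ at the supporting points up to $x_J$ and $1$ at the others, with $P'(x_j)=0$ for $j\ge1$. Rolle's theorem would then give $P'$ at least $n$ zeros, contrary to (5). Hence, in the canonical case, (6) is solvable exactly when
$$q=Q(\mathbf x):=\frac{\sum_{j>J}(\alpha_jx_j+\beta_j)}{\sum_{j>J}\alpha_j}.\tag{7}$$

Fix the index and $J$. The *parameters* are the positive supporting points and the probabilities, together with $q$ in the principal case. In the canonical case we set $q=Q(\mathbf x)$. In both cases we require $x_J<q<x_{J+1}$, and there are $n+1$ free parameters.

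A *scenario* is a nonempty open set of parameters that maps diffeomorphically onto an open set of data $(\mathbf m,q)$. Its *output* is $v=\sum_{j>J}p_j(x_j-q)$, viewed as a function of the data. The next two lemmas are proved in the appendix.

**Lemma 4 (Existence of scenarios).** *Let Assumption 1 hold and $n\ge2$.*

i) *For $J=k-1$, every canonical distribution satisfies $x_{k-1}<Q(\mathbf x)<x_k$ and is optimal at $q=Q(\mathbf x)$. Neither $\partial Q/\partial x_{k-1}$ nor $\partial Q/\partial x_k$ vanishes identically.*

ii) *Some canonical scenario has output $V$. If $n$ is odd, so does some principal scenario.*

iii) *On canonical distributions, the map from the parameters to $(\mathbf m,p_k)$ is a local diffeomorphism.*

**Lemma 5 (Density of scenarios).** *For the exponential and power families, every nonempty open set of admissible data has a nonempty open subset on which $V$ is the output of a scenario for the first $n'$ moments, where $n'\in\{n-1,n\}$.*

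#### 3.2.2. Verify the two conditions.

**Lemma 6 (Conditions for the optimal value).** *Under Assumptions 1 and 2, the output of every scenario satisfies (DataCond) and (OutCond) with $E=\{1,\dots,k\}$. Here $\epsilon=0$ in the principal case and $\epsilon=1$ in the canonical case.*

*Proof.* Differentiating the moment equations in $\Omega$ gives
$$\sum_i\lambda_i\,dm_i=\sum_j\big(\boldsymbol\lambda\cdot\mathbf h(x_j)\big)\,dp_j+T(\mathbf p\otimes\boldsymbol\lambda),\tag{8}$$
where $j$ runs over all supporting points.

Suppose that $\sum_i\lambda_idm_i+\kappa\,dq\in Y+N$. Its gradient then has no component along the probabilities. So all the numbers $\boldsymbol\lambda\cdot\mathbf h(x_j)$ agree, and the first sum on the right of (8) vanishes. In the principal case $q$ is a coordinate, so $\kappa=0$. In the canonical case, $\kappa=0$ is one linear condition. This proves (DataCond).

Next, let $P$ solve (6). Its coefficients lie in $[\mathbf x,q]$. By (8) and slackness,
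$$\sum_{i\ge1}z_i\,dm_i-\Big(\sum_{j>J}p_j\Big)dq-dv=\sum_{j=1}^kp_j\nu_j,\qquad\nu_j=\sum_{i\ge1}z_i\,dh_i(x_j)-g'(x_j)\,dx_j.$$
The tangent condition says exactly that $\nu_j\in N$.

The function $P$ is not affine. Otherwise (6) at $x_k$ would give $P(x)=x-q$, which violates (6) at $x_J$. Assumption 2 then gives $\nu_j\ne0$.

Now let $W\subseteq N$ be stable, with $dv\in Z+W$. Then $\sum_jp_j\nu_j\in(Z+W)\cap N=W$. The $\nu_j$ are over $F=[\mathbf x,q]$, and $p_1,\dots,p_k$ are linearly independent over $F$. By Lemma 1(ii) and (1), each $\nu_j$ lies in $W\cap Y_j$. $\square$

#### 3.2.3. Construct a matching form.

**Lemma 7 (Semi-analytical form of the output).** *For the exponential and power families, the output of every scenario has a form as in Theorem 2(ii).*

*Proof.* The unit-mass and moment equations, together with (7) in the canonical case, form a nonsingular square system in the points and probabilities. Take as many of the first equations as there are supporting points. They are linear in the probabilities, and their matrix is invertible by (5). Eliminating the probabilities leaves a nonsingular system in $x_1,\dots,x_k$.

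Here $k=\lceil n/2\rceil$, unless the scenario is canonical and $n$ is even. In that case $k=n/2+1$, the origin is not charged, and a symmetry removes one unknown.

For the exponential family, $\mathcal H_n$ is invariant under translation, so $Q(\mathbf x+c\mathbf 1)=Q(\mathbf x)+c$. For the power family it is invariant under dilation, so $Q(c\mathbf x)=cQ(\mathbf x)$. With $\mathbf y=(1,y_2,\dots,y_k)$, substitute
$$\mathbf x=\mathbf y+(q-Q(\mathbf y))\mathbf 1\qquad\text{or}\qquad\mathbf x=q\,\mathbf y/Q(\mathbf y),$$
respectively. This is an analytic change of variables between $\mathbf x$ and $(y_2,\dots,y_k,q)$, and it solves (7) identically. A nonsingular system in $k-1=n/2$ unknowns remains. $\square$

#### 3.2.4. Proof of Theorem 2.

For i), use Lemma 4(ii) to take a principal scenario if $n$ is odd and a canonical scenario if $n$ is even. In both cases $k-\epsilon=\lceil n/2\rceil$ and $|E|-2=\lfloor n/2\rfloor-1$. Apply Lemma 6 and Theorem 1.

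Part ii) follows from Lemmas 5 and 7.

For iii), a form at a point is valid nearby. By Lemma 5, it represents the output of a scenario for $n'\ge n-1$ moments, after fixing $m_n$ if $n'=n-1$. Every such scenario has $k\ge\lfloor n/2\rfloor$ and $k-\epsilon\ge\lceil n/2\rceil-1$. Apply Lemma 6 and Theorem 1 again. $\square$

## 4. The distributionally robust order quantity

### 4.1. Problem formulation and main results

For a critical ratio $\eta\in(0,1)$, the robust newsvendor solves
$$\min_{q\ge0}\ V(\mathbf m,q)+(1-\eta)q.$$
The data are now $(\mathbf m,\eta)$, with $\mathbf m$ interior as before.

**Theorem 3.** *Let $n\ge6$.*

i) *Under Assumptions 1 and 2, there is a nonempty open set of data on which the optimal order is unique and analytic. At each point of this set it needs at least $\lfloor n/2\rfloor+1$ unknowns over $\mathcal P_s$ for $s\le\lfloor n/2\rfloor-2$, and at least $\lfloor n/2\rfloor-\ell$ unknowns over $\mathcal A_\ell$.*

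ii) *For the exponential and power families with any exponents, an optimal order has a form with $\lfloor n/2\rfloor+1$ unknowns at each point of a dense open set of data. The form uses only arithmetic, $\exp$, $\log$ and one square system.*

### 4.2. Proof of Theorem 3

#### 4.2.1. Identify the optimal order.

Take canonical distributions with $J=k-1$, and set $\eta=1-p_k$. By Lemma 4(iii), $(\mathbf m,\eta)$ are local coordinates.

The distribution is a worst case at $Q(\mathbf x)$, by Lemma 4(i). Also, $Q(\mathbf x)$ is an $\eta$-quantile of the distribution, and hence a best order against it. So $Q(\mathbf x)$ is an optimal order.

It is the only one. Optimal orders are monotone in $\eta$, so any optimal order at $\eta$ lies between the values of $Q$ at slightly smaller and slightly larger ratios. These values depend continuously on the ratio.

#### 4.2.2. Verify the two conditions.

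Let $\Lambda$ be the space of those $\boldsymbol\lambda$ for which $\boldsymbol\lambda\cdot\mathbf h(x_j)$ is the same at all supporting points other than $x_k$. Since $d\eta=-dp_k$, equation (8) gives
$$Z\cap(Y+N)=T(\mathbf p\otimes\Lambda).$$
So (DataCond) holds with $E=\{1,\dots,k-1\}$ and $\epsilon=0$.

The map $\nabla$ sends this space bijectively onto $\nabla K$. Hence $\boldsymbol\lambda\mapsto(\boldsymbol\lambda\cdot\mathbf h'(x_j))_{j=1}^k$ is a bijection from $\Lambda$ to $\mathcal M^k$. Let $\boldsymbol\lambda^{j'}\in K^n$ be the preimage of $\mathbf e_{j'}$.

Suppose that $W\subseteq N$ is stable and $dQ\in Z+W$. Subtracting the $Z$-component of $dQ$ gives
$$dQ-\sum_{j,j'=1}^k\frac{p_j}{p_{j'}}\,\frac{\partial Q}{\partial x_{j'}}\,T(\mathbf e_j\otimes\boldsymbol\lambda^{j'})\in W\cap Y.$$
The functions $1$ and $p_j/p_{j'}$, $j\ne j'$, are linearly independent over $K$. By Lemma 1(ii) and (1),
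$$\frac{\partial Q}{\partial x_{j'}}\,T(\mathbf e_j\otimes\boldsymbol\lambda^{j'})\in W\cap Y_j\qquad\text{for }j\ne j'.$$
For each $j$, choose $j'\in\{k-1,k\}\setminus\{j\}$. By Lemma 4(i) and the analyticity of $Q$, the displayed differential is nonzero. So (OutCond) holds. Since $k=\lfloor n/2\rfloor+1$, Theorem 1 gives i).

#### 4.2.3. Construct a matching form.

The following analogue of Lemma 5 is proved in the appendix.

**Lemma 8 (Generic structure of the optimal order).** *For the exponential and power families, every nonempty open set of data has a nonempty open subset on which one of the following holds:*

i) *the order $0$ is optimal;*

ii) *the order $Q(\mathbf x)$ is optimal, where $\mathbf x$ comes from a canonical distribution for the first $n'\in\{n-1,n\}$ moments. This distribution is an analytic, nonsingular solution of the unit-mass and moment equations together with $\sum_{j>J}p_j=1-\eta$.*

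In the second case, eliminate the probabilities as in Lemma 7. This leaves $\lfloor n'/2\rfloor+1$ unknowns and proves Theorem 3(ii). $\square$

## 5. Conclusion

The one-parameter solutions of Guo et al. depend on there being few moments. For exponential or power moments with rationally independent exponents, their reduction to the supporting points is optimal for the order quantity when $n\ge6$. For the value, when $n\ge4$, its worst case can be improved only by the one unknown that symmetry removes for even $n$.

Three questions remain. For arbitrary functions of one variable, our bounds differ by two. We have not determined the counts for $n\le3$ in Theorem 2 or for $n\le5$ in Theorem 3. We have also not treated partly dependent moment functions, for which the count should depend on their transcendence degree.

# Appendix: Proofs

## A. Proofs for Section 2

### A.1. Proof of Lemma 1

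i) By induction, it suffices to treat two fields $F$ and $F'$. Choose elements of $F$ whose gradients form a basis of $\nabla F$, and likewise for $F'$. Extend them to a family $(u_\alpha)$ whose gradients form a basis of $\nabla\mathcal M$. The dual vector fields $\partial/\partial u_\alpha$ commute. Those with $u_\alpha\in F$ therefore preserve $F$. They kill $F'$, and their common kernel in $F$ is $\mathbb C$.

Suppose there is a nontrivial relation $\sum f_\beta f'_\beta=0$, with $f_\beta\in F$ and with $f'_\beta\in F'$ linearly independent over $\mathbb C$. Take a shortest one, normalized by $f_1=1$. Applying those vector fields gives shorter relations. So all $f_\beta$ are constant, a contradiction. Thus $F$ and $F'$ are linearly disjoint over $\mathbb C$, and hence algebraically independent.

ii) Use the differentials of a transcendence basis of $F$ as a basis of $\langle dF\rangle$. The given derivations then act on coordinates. Every subspace is spanned by its nonzero vectors of minimal support, scaled to have one coordinate equal to $1$. Differentiating such a vector gives a vector of the subspace with smaller support, which must be zero. So its coordinates lie in $F$. $\square$

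### A.2. Proof of Lemma 2

Put $U=W\cap\langle dL_2\rangle$. We first show that $U$ is also defined over $L_1$.

Let $D$ be any derivation that kills $L_1$, and let $\omega=\sum f_\alpha dg_\alpha\in U$ be over $L_2$. Since $\omega\in\langle dL_1\rangle$, we have $\sum f_\alpha Dg_\alpha=0$. Hence
$$\mathcal L_D\omega=\sum_\alpha(Df_\alpha\,dg_\alpha-Dg_\alpha\,df_\alpha)\in\langle dL_2\rangle.$$
Also $\mathcal L_D\omega\in W$, since $W$ is defined over $L_1$. So $\mathcal L_D$ preserves $U$. The common kernel of these derivations is $L_1$, and Lemma 1(ii) applies.

Embed $\mathcal M$ in an algebraically closed field $\mathbb U$ of infinite transcendence degree over $\mathcal M$, and extend differentials and spans to $\mathbb U$. Bars denote algebraic closures in $\mathbb U$. Put $L_0=\bar L_1\cap\bar L_2$. The minimal polynomial over $\mathcal M$ of an element of $L_0$ has coefficients algebraic over both $L_1$ and $L_2$, and hence in $L_1\cap L_2$. So $L_0$ is algebraic over $L_1\cap L_2$.

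Let $\Gamma$ be the group generated by $\operatorname{Aut}(\mathbb U/\bar L_1)$ and $\operatorname{Aut}(\mathbb U/\bar L_2)$. It fixes $L_0$ and preserves the $\mathbb U$-span of $U$. Given $\omega=\sum f_\alpha dg_\alpha\in U$, choose $\gamma\in\Gamma$ to maximize the transcendence degree of the finite tuple $\gamma\mathbf g$ over $\bar{\mathcal M}$.

For $i=1,2$, this tuple has the same transcendence degree over $\bar L_i$ as over $\bar{\mathcal M}$. Otherwise an automorphism over $\bar L_i$ could move it to a point of its $\bar L_i$-locus that is generic over $\bar{\mathcal M}$, contradicting maximality.

The locus of $\gamma\mathbf g$ over $\bar{\mathcal M}$ is therefore defined over both $\bar L_1$ and $\bar L_2$. A variety has a smallest field of definition (Lang 1958, Chapter III), so this locus is defined over $L_0$. Thus $L_0(\gamma\mathbf g)$ and $\bar{\mathcal M}$ are algebraically independent over $L_0$, and
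$$\gamma\omega\in\langle d(\gamma\mathbf g)\rangle\cap\langle d\mathcal M\rangle\subseteq\langle dL_0\rangle.$$
Applying $\gamma^{-1}$ gives $\omega\in\langle d(L_1\cap L_2)\rangle$ over $\mathbb U$, and hence over $\mathcal M$. $\square$

### A.3. Proof of Lemma 3

For an analytic germ $f$ and analytic arguments $\mathbf a$ at which it is defined, put
$$\omega_{f,\mathbf a}=d\big(f(\mathbf a)\big)-\sum_\kappa\partial_\kappa f(\mathbf a)\,da_\kappa\in N.$$
The symmetry of second derivatives gives, for every vector field $D$,
$$\mathcal L_D\,\omega_{f,\mathbf a}=\sum_\kappa(Da_\kappa)\,\omega_{\partial_\kappa f,\mathbf a}.\tag{9}$$

We prove the following claim by induction on the construction of $f\in\mathcal S_r$. From any state $(L,W)$ with the entries of $\mathbf a$ in $L$, steps of the stated kind lead to a state $(L',W')$ with
$$f(\mathbf a)\in L',\qquad\omega_{f,\mathbf a}\in W',\qquad\langle dL'\rangle=\langle dL\rangle+W'.$$
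Moreover, at every intermediate state, $\langle dL\rangle+W_\tau$ has codimension at most $r$ in $\langle dL_\tau\rangle$. Whenever we adjoin elements to a field, we also take the algebraic closure in $\mathcal M$.

*Polynomials and simple roots.* Here $f(\mathbf a)\in L$ and $\omega_{f,\mathbf a}=0$, so no step is needed.

*Chains.* Block by block, adjoin the values $f_\alpha(\mathbf a)$ to the field and the differentials $\omega_{f_\alpha,\mathbf a}$ to the subspace. These differentials are over the new field. If $\partial_\kappa f_\alpha=R(\mathbf a,\mathbf f)$, then
$$\omega_{\partial_\kappa f_\alpha,\mathbf a}=\sum_\beta\frac{\partial R}{\partial f_\beta}\,\omega_{f_\beta,\mathbf a}.$$
So (9) shows that each new subspace is stable. The codimension stays zero.

*Germs in $\mathcal A_\ell$.* Adjoin $[\mathbf a]$ to the field and $N\cap\langle d[\mathbf a]\rangle$ to the subspace. Let $\mathbf u$ be a maximal subtuple of $\mathbf a$ with independent gradients. The added space is spanned by the differentials
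$$d\phi-\sum_\kappa\frac{\partial\phi}{\partial u_\kappa}\,du_\kappa,\qquad\phi\in[\mathbf a].$$
They are over $[\mathbf a]$, and their span is stable by the computation in (9). This span contains $\omega_{f,\mathbf a}$, and together with $d\mathbf u$ it spans $\langle d[\mathbf a]\rangle$. So the codimension stays zero.

*Composition.* Treat the inner functions in turn, and then the outer function. The codimension returns to zero after each one, so it never exceeds $r$. The chain rule gives $\omega_{f,\mathbf a}\in W'$.

*Implicit systems.* Adjoin the $r'$ values $\mathbf y=\mathbf y(\mathbf a)$ without changing $W$. This raises the codimension by at most $r'$. Then treat $G_1,\dots,G_{r'}$ at the arguments $(\mathbf a,\mathbf y)$, which temporarily adds at most $r-r'$.

Since $\mathbf G(\mathbf a,\mathbf y)=0$, the entries of $\mathbf G_{\mathbf a}\,d\mathbf a+\mathbf G_{\mathbf y}\,d\mathbf y$ lie in $W'$. Multiplying by $\mathbf G_{\mathbf y}^{-1}$ shows that each $\omega_{y_\alpha,\mathbf a}$ lies in $W'$. So the codimension returns to zero.

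This proves the claim. Apply it to $v$, starting from $W_0=0$ and the algebraic closure of $\mathbb C(\mathbf w)$ in $\mathcal M$. $\square$

## B. Proofs for Sections 3 and 4

### B.1. Proof of Lemma 4

i) Choose a nonzero $P\in\mathcal H_n$ with double zeros at $x_1,\dots,x_{k-1}$, and with a zero at the origin if the origin is charged. These are $n$ zeros. By (5) there are no others, and we may take $P\ge0$.

Rolle's theorem places $n-2$ zeros of $P''$ in $(0,x_{k-1})$. So $P''>0$ on $[x_{k-1},\infty)$. Scale $P$ so that $P'(x_k)=1$, and put $q=x_k-P(x_k)$. Strict convexity gives $x_{k-1}<q<x_k$ and $P\ge(x-q)_+$. Since (6) holds, we have $q=Q(\mathbf x)$ and the distribution is optimal.

The function $Q$ is analytic on the convex set $0<x_1<\dots<x_k$. If it did not depend on $x_k$, letting $x_k\downarrow x_{k-1}$ would contradict $x_{k-1}<Q<x_k$. If it did not depend on $x_{k-1}$, letting $x_{k-1}\uparrow x_k$ would do the same.

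ii) and iii) On canonical distributions, the derivative of the moment map has a one-dimensional kernel. It is spanned by $\dot p_j=\alpha_j$, $\dot x_j=\beta_j/p_j$. Along this vector $\dot p_k=\alpha_k\ne0$, which proves iii). Also,
$$\dot Q=\sum_{j\ge1}\frac{\beta_j}{p_j}\,\frac{\partial Q}{\partial x_j}.$$
This is nonzero when $\partial Q/\partial x_k\ne0$ and $p_k$ is small relative to the other probabilities. Together with i), this gives a canonical scenario with output $V$.

Now let $n=2k-1$, and take a principal distribution. The moment map is a local diffeomorphism there, by (5). Apply the construction in i) twice:

- with $n-1$ moments and the same support, obtaining $(P_1,q_1)$;
- with $n$ moments and the origin added, obtaining $(P_2,q_2)$.

If $q_1=q_2$, then $P_1-P_2$ would have $n+1$ zeros and would vanish identically. This is impossible, because $P_2(0)=0\ne P_1(0)$.

For $q=\theta q_1+(1-\theta)q_2$ with $0<\theta<1$, the function $\theta P_1+(1-\theta)P_2$ majorizes $(x-q)_+$ and satisfies (6). These parameters form an open set, which contains a principal scenario with output $V$. $\square$

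### B.2. Proof of Lemma 5

The function $V$ is finite, concave in $\mathbf m$ and $1$-Lipschitz in $q$. So it is continuous on the admissible data. A supergradient in $\mathbf m$, tested on point masses, gives $P=z_0+\sum z_ih_i\ge g$ with $z_0+\sum z_im_i=V$. Since $h_n$ dominates the other functions at infinity, $z_n\ge0$.

Let $\mathbb F$ be the set of distributions that match the first $n-1$ moments and have $\mathbb E[h_n(X)]\le m_n$. By tightness and uniform integrability, $\mathbb F$ is weakly compact and the objective is continuous on it. Since $z_n\ge0$, the maximum over $\mathbb F$ equals $V$.

Let $\mu$ be any maximizer. It is supported on $\{P=g\}$. Either it matches $m_n$, and we put $n'=n$, or else $z_n=0$, and we put $n'=n-1$. In both cases $P\in\mathcal H_{n'}$, and $\mu$ matches the first $n'$ moments.

The function $P$ is not affine. An affine majorant of $g$ can touch it only at the origin, whereas $m_1>0$. So $\mu$ has finite support. It does not charge $q$, since a differentiable majorant cannot touch $g$ at its kink. Let $\iota$ be its index. We make three observations.

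- *We have $\iota\le n'+2$.* Apply Rolle's theorem to $P$ below $q$ and to $P-(x-q)$ above $q$. This gives at least $\iota-4$ zeros of $P''$, which has at most $n'-2$.
- *We have $\iota\ge n'+1$.* Otherwise, (5) gives a nonzero $U\in\mathcal H_\iota$ of constant sign that vanishes on the support. Then $\mathbf m$ lies on a supporting hyperplane of the moment set.
- *Both sides of $q$ are charged.* Otherwise $P$ or $P-(x-q)$ has at least $n'+1$ zeros, and $P$ is affine.

So $\mu$ is principal or canonical for $n'$ moments, and (6) holds.

There are finitely many types $(n',\iota,J)$. For each type, let $\Psi$ be the analytic map from the parameters to the data, with $m_n$ as an extra parameter if $n'=n-1$. Its domain has dimension $n+1$. Call a parameter point *good* if its image lies in the given open set and $\sum_{j>J}p_j(x_j-q)=V$ there. By continuity, the good points form a locally closed set. By the argument above, their images cover the open set.

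By Sard's theorem, the critical values of $\Psi$ form a countable union of compact null sets, and hence a meager set. The remaining good points form a countable union of compact sets, each inside an open set on which $\Psi$ is a diffeomorphism. By Baire's theorem, the image of one of these compact sets has nonempty interior. On that interior, $V$ is the output of a scenario. $\square$

### B.3. Proof of Lemma 8

An optimal order exists, because the cost is continuous and tends to infinity. The data at which $0$ is optimal form a relatively closed set.

Suppose that $q>0$ is optimal. The function $\mathbb E_\mu[(X-q)_+]+(1-\eta)q$ is convex and continuous in $q$. It is linear and continuous in $\mu$ on the compact convex set $\mathbb F$. By the minimax theorem (Sion 1958), $q$ belongs to a saddle point $(q,\mu)$.

By B.2, $\mu$ is principal or canonical for $n'$ moments and does not charge $q$. Optimality of $q$ against $\mu$ then gives $\sum_{j>J}p_j=1-\eta$.

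For each type, map the distribution, together with $m_n$ if $n'=n-1$, to $(\mathbf m,\eta)$. For principal types the domain has dimension $n$, so the image is meager in $\mathbb R^{n+1}$. For canonical types it has dimension $n+1$, and $q=Q(\mathbf x)$.

Call a canonical parameter point good if its image lies in the given open set and $Q(\mathbf x)$ is an optimal order there. The good points again form a locally closed set. The argument with Sard's and Baire's theorems in B.2 now yields a nonempty open subset on which i) or ii) holds. $\square$
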